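\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\def \R{\mathbb{R}}
\def \E{\mathbb{E}}
\def \N{\mathbb{N}}
\def \law{\mathrm{law}}
\def \MI{\mathrm{MI}}
\def \eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\title{A mean ergodic theorem for controlled processes, \\ and long-term values under weak compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a Markov Decision Process with partial observation (POMDP), with standard Borel sets of states and observations, finitely many actions, a bounded Borel payoff and a given initial law. No continuity is assumed. We prove that the general uniform value exists under two conditions, both uniform over pure strategies: the laws of the state are asymptotically uniformly integrable, and the mutual information between the current state and the observed history, given the current observation, is bounded. If this information is allowed to grow, however slowly, even the $n$-stage values may diverge. A more general form of the theorem covers all transitions satisfying the one-step Doeblin condition. We then consider Markov Decision Processes on a weakly compact subset of a separable Banach space, with a compact metric action set, weakly continuous data and convex equi-Lipschitz value functions. We prove that the general uniform value exists at each initial state, and we characterize it by invariant measures. This yields a mean ergodic theorem for control: a decision maker who switches between finitely many linear contractions of a reflexive space, and receives linear payoffs, always has a general uniform value.
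\end{abstract}

\section{Introduction}

In a Markov Decision Process (MDP) with finitely many states and actions, a single strategy is optimal for all sufficiently patient decision makers (Blackwell, 1962). When the state is hidden the problem moves to a space of beliefs, and the existence of the uniform value for finite POMDPs was proved forty years later by Rosenberg, Solan and Vieille (2002). Renault (2011) allowed for arbitrary sets of actions. Renault and Venel (2012) considered all the evaluations $\sum_t\theta_tg_t$ of a stream of payoffs, where $\theta$ is a probability on the stages. They showed that the values converge when $I(\theta)=\sum_t|\theta_{t+1}-\theta_t|$ goes to $0$, and that one strategy is almost optimal for all evaluations with $I(\theta)$ small. This is the \emph{general uniform value}. Venel and Ziliotto (2016) then obtained pure strategies which are good along the play, and Chatterjee, Saona and Ziliotto (2022) obtained strategies with finite memory.

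These results rest on metric compactness. The space of beliefs is precompact, and the transitions are non expansive for a suitable distance, or at least the values are equicontinuous. Renault (2014) showed that a condition of this kind is necessary if the values are to converge uniformly in the initial state. The theory of average costs on Borel spaces follows another route, through optimality inequalities and minimum pairs, and usually assumes continuity or some form of ergodicity (see Hern\'andez-Lerma and Lasserre, 1996). Within that theory, the hypotheses closest to ours are the Doeblin condition of Kurano (1989) and the majorization conditions of Yu (2020), both for observed states.

Much less is needed when there is no decision maker. By the mean ergodic theorem (von Neumann, 1932; Yosida and Kakutani, 1941), the averages of an orbit of a linear contraction converge as soon as the orbit is relatively \emph{weakly} compact. For a Markov chain this means that the laws of the state are uniformly integrable, a condition which involves no topology on the states. Renault and Venel point out a resemblance between their formula for the value and von Neumann's theorem, but neither result contains the other. We show here that weak compactness can replace metric compactness in the controlled case as well.

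Our first result (theorem \ref{thmA}) concerns POMDPs with Borel states and observations and finitely many actions. The laws of the state should be asymptotically uniformly integrable, as in the uncontrolled case. Control brings in one new condition: the past should give only a bounded amount of information on the present state, beyond what the recent observations give. Then the general uniform value exists, and pure strategies approach it for the expected $\liminf$ of the average payoffs. The bound on the information cannot be replaced by any unbounded rate of growth (example \ref{exam}). The theorem applies, for instance, to fully observed Borel MDPs with uniformly integrable laws, to arbitrary observations of a controlled Doeblin chain, to the blind control of measure-preserving systems, and to finite POMDPs driven by a stationary environment whose whole past is observed.

Our second result (theorem \ref{thmB}) concerns MDPs with compact metric action sets and weakly continuous data, on a weakly compact subset of a separable Banach space. Non expansiveness is not sufficient there (example \ref{exconv}). We prove that it is sufficient for the value functions to be convex and equi-Lipschitz, and we recover the characterization of Renault and Venel by excessive functions and invariant measures. The mean ergodic theorem for controlled contractions (theorem \ref{thmC}) follows. To our knowledge these theorems are new.

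Several ideas are borrowed. The invariant limit of almost optimal plays and the minmax step of section \ref{secB} come from Renault and Venel (2012), and the use of Birkhoff's theorem from Venel and Ziliotto (2016). The difficulty is that the invariant limit is now only a weak limit, and the decision maker has to join it from his actual position. We do so with Mazur's theorem, as in the classical proofs of the mean ergodic theorem. In the first result we also use a merging argument in the spirit of Blackwell and Dubins (1962).

Two restrictions should be kept in mind. All our statements are for a given initial condition, since the convergence need not be uniform (example \ref{exshift}). And theorem \ref{thmA} requires finitely many actions, which the known results for finitely many states do not.

Section 2 contains two tools for comparing measures. Section 3 states and proves the two main theorems, and section 4 gives the applications.

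\section{Comparing measures}

\subsection{Domination up to $\eps$}

All measurable spaces are standard Borel, all measures are finite, and $\|\cdot\|$ is the total variation norm. A kernel is \emph{bounded} if its masses are bounded, and \emph{Markov} if they all equal $1$. Given a measure $\lambda$ on $H$ and a kernel $N$ from $H$ to $K$, we write $\lambda\otimes N$ for the measure $\lambda(dh)N(dk|h)$.

\begin{defi}
For positive measures $\mu$ and $\nu$ on the same space, we write $\mu\leq_\eps\nu$ if $\mu(B)\leq\nu(B)+\eps$ for every Borel set $B$.
\end{defi}

Equivalently, $\|\mu-\mu\wedge\nu\|\leq\eps$. It is enough to check the inequality on an algebra generating the Borel sets. The relation is preserved by convex combinations, and by applying the same Markov kernel to both sides.

\begin{lem}\label{lemdom}
Let $\rho$ be a positive measure on $H\times K$ whose first marginal is at most $\Lambda$. Assume that $\rho\leq\lambda\otimes N$, where $N$ is a Markov kernel. Then for all $\eta>0$,
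$$\rho\leq_\eta\frac{\|\lambda\|}{\eta}\,\Lambda\otimes N.$$
\end{lem}

\noindent{\bf Proof:} We may assume $\lambda\neq0$. By the Hahn decomposition, there is a set $G$ on which $\eta\lambda\leq\|\lambda\|\Lambda$ and outside which the reverse inequality holds. On $G\times K$ the announced bound holds with no error. The rest of $\rho$ has mass at most $\Lambda(H\setminus G)\leq\eta$. \hfill$\Box$

\subsection{A one-sided distance for probabilities on a weakly compact set}\label{secdist}

Let $X$ be a weakly compact subset of a separable Banach space $E$. We endow $X$ with the weak topology. It is then compact and metrizable, and its Borel sets are those of the norm. The set $\Delta(X)$ of probabilities on $X$ is compact for the corresponding weak-* topology. We denote by $\mathcal C$ the set of restrictions to $X$ of the convex $1$-Lipschitz functions on $E$.

\begin{defi}
For $u$ and $v$ in $\Delta(X)$, let $d^+(u,v)=\sup_{w\in\mathcal C}\,\big(v(w)-u(w)\big)$.
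\end{defi}

This is a one-sided relative of the distance $d_*$ of Renault and Venel (2012), and a form of the deficiency of Le Cam (1964). It is not continuous. In the unit ball of $\ell^2$, with basis $(e_n)$, the Dirac measures $\delta_{e_n}$ converge to $\delta_0$ while $d^+(\delta_{e_n},\delta_0)=1$. However $d^+(\frac1n\sum_{i\leq n}\delta_{e_i},\delta_0)=1/\sqrt n$. Averaging has this effect in general.

\begin{pro}\label{promazur}
Let $\mathcal R$ be a convex subset of $\Delta(X)$, and let $v$ be in its closure. Then $\inf_{u\in\mathcal R}d^+(u,v)=0$.
\end{pro}

\noindent{\bf Proof:} Fix $\eps>0$, and let $D$ be the diameter of $X$ for the norm. Since $X$ is bounded and separable, there are a finite Borel partition $(X_i)_{i\leq r}$ of $X$ and points $c_i\in X$ with $\sum_i\int_{X_i}\|x-c_i\|\,dv\leq\eps$. Approximating the indicators of the sets $X_i$ in $L^1(v)$, we obtain weakly continuous functions $\varphi_i\geq0$, with sum $1$, such that
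$$\sum_i\int\varphi_i(x)\|x-c_i\|\,dv(x)\leq2\eps.$$
Put $b_i(u)=\int\varphi_i(x)(x-c_i)\,du(x)\in E$. The map $u\mapsto(u(\varphi_i),b_i(u))_{i\leq r}$ is affine, and it is continuous from $\Delta(X)$ to $(\R\times E)^r$ with its weak topology. By Mazur's theorem, a convex set has the same closure for the weak topology and for the norm. Hence some $u\in\mathcal R$ satisfies
$$\sum_i|u(\varphi_i)-v(\varphi_i)|\leq\eps\quad\text{and}\quad\sum_i\|b_i(u)\|\leq3\eps.$$
Let $w\in\mathcal C$. Adding a constant, we may assume $|w|\leq D$. For each $i$ there is a linear form $\ell_i$ of norm at most $1$ with $w(x)\geq w(c_i)+\ell_i(x-c_i)$ on $X$. Multiplying by $\varphi_i$, integrating and summing, we get
$$u(w)\geq\sum_iu(\varphi_i)w(c_i)-3\eps\geq\sum_iv(\varphi_i)w(c_i)-(3+D)\eps\geq v(w)-(5+D)\eps.$$
The measure $u$ does not depend on $w$, so $d^+(u,v)\leq(5+D)\eps$. \hfill$\Box$

\section{Long-term values for weakly compact Markov Decision Processes}

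\subsection{Long-term values for Borel POMDPs}

A POMDP $\Gamma=(K,Y,A,o,q,g,p)$ is given by standard Borel spaces $K$ of states and $Y$ of observations, a finite set of actions $A$, a Borel map $o:K\to Y$, a Markov kernel $q$ from $K\times A$ to $K$, a Borel payoff $g:K\times A\to[0,1]$ and an initial law $p$. The state $k_1$ has law $p$. At stage $t$ the decision maker sees $y_t=o(k_t)$ and chooses $a_t$. He receives the unobserved payoff $g_t=g(k_t,a_t)$, and $k_{t+1}$ is drawn according to $q(\cdot|k_t,a_t)$. Random signals fit in this model, by appending the last signal to the state.

The observed history at stage $t$ is $h_t=(y_1,a_1,\dots,a_{t-1},y_t)$. A strategy $\sigma$ chooses $a_t$ by a Borel lottery depending on $h_t$, and it is \emph{pure} if all these lotteries are degenerate. A finite mixture of strategies is equivalent to a strategy, and every strategy is a mixture of pure strategies (Aumann, 1964).

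An \emph{evaluation} is a probability $\theta$ on $\{1,2,\dots\}$. We put
$$\gamma_\theta(\sigma)=\sum_t\theta_t\,\E_\sigma(g_t),\qquad v_\theta=\sup_\sigma\gamma_\theta(\sigma),\qquad I(\theta)=\sum_t|\theta_{t+1}-\theta_t|.$$
Note that $\theta_t\leq I(\theta)$ for all $t$. We write $v_n$ when $\theta$ is uniform on $\{1,\dots,n\}$. The next definition is that of Renault and Venel (2012), for a fixed initial condition.

\begin{defi}\label{defval}
The problem has a general uniform value $v^*$ if for each $\eps>0$ there are $\alpha>0$ and a strategy $\sigma$ such that, for every evaluation with $I(\theta)\leq\alpha$,
$$v^*-\eps\leq\gamma_\theta(\sigma)\leq v_\theta\leq v^*+\eps.$$
\end{defi}

In that case the $n$-stage values and the discounted values converge to $v^*$.

Our first assumption is the asymptotic uniform integrability of the laws of the state.

\begin{ass}\label{ass1}
For each $\eps>0$ there are a finite measure $m$ on $K$ and a stage $t_0$ such that $\law(k_t)\leq_\eps m$ for every pure strategy and every $t\geq t_0$.
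\end{ass}

The second one says that the belief of the decision maker is almost dominated by a measure which depends only on his last observations.

\begin{ass}\label{ass2}
For each $\eps>0$ there are integers $t_0\geq d\geq1$ and a bounded kernel $M$ from $Y^d$ to $K$ such that, for every pure strategy and every $t\geq t_0$,
$$\law(h_t,k_t)\leq_\eps\law(h_t)\otimes M(\,\cdot\,|y_{t-d+1},\dots,y_t).$$
\end{ass}

Both assumptions hold when $K$ is finite, with the counting measure. Proposition \ref{proMI} will show that, under assumption \ref{ass1}, assumption \ref{ass2} holds as soon as the conditional mutual information $\MI(k_t;h_t|y_t)$ is bounded over all stages and pure strategies.

Let $P^t_\sigma$ be the law under $\sigma$ of the play from stage $t$ on, that is of $(k_t,a_t,k_{t+1},a_{t+1},\dots)$. For a measure $P$ on $(K\times A)^\infty$, let $P|_L$ be its marginal on the first $L$ stages, and let $P(g)$ be the integral of $g(k_1,a_1)$. We denote by $\mathcal P$ the convex hull of the laws $P^t_\sigma$, for $\sigma$ pure and $t\geq1$.

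\begin{defi}
A probability $P$ on $(K\times A)^\infty$ is attainable if it is invariant under the shift and if, for every $L$, $\;\inf_{P'\in\mathcal P}\big\|P'|_L-P|_L\big\|=0$.
\end{defi}

\begin{thm}\label{thmA}
Let $\Gamma$ be a POMDP with finitely many actions which satisfies assumptions \ref{ass1} and \ref{ass2}. Then $\Gamma$ has a general uniform value $v^*$, and
$$v^*=\max\{P(g),\ P\text{ attainable}\}=\sup_{\sigma\text{ pure}}\E_\sigma\Big(\liminf_{n\to\infty}\frac1n\sum_{t=1}^ng_t\Big).$$
\end{thm}

The proof is in section \ref{secA}. We first discuss the two assumptions.

\begin{rem}
When there is a single action, assumption \ref{ass1} is necessary for $(v_n)$ to converge for all payoffs. Indeed, in that case the averages of the laws of $k_t$ converge on every Borel set. By the Vitali--Hahn--Saks theorem the limit is a probability $\pi$, and it is invariant. Let $N$ be a $\pi$-null set carrying the singular parts of all the laws of $k_t$. The averages of the probabilities of $\{k_t\in N\}$ go to $0$. So $\law(k_{t_0})\leq_\eps C\pi$ for some $t_0$ and $C$, and this relation is preserved by $q$.
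\end{rem}

\begin{exa}\label{exam}
Let $\psi$ be any positive, non decreasing and unbounded function. We construct a POMDP with two actions which satisfies assumption \ref{ass1}, in which $\MI(k_t;h_t|y_t)\leq\psi(t)$ for all strategies and all $t$, and in which $(v_n)$ does not converge.

Choose increasing integers $T_j$ with $\psi(T_j)\geq2j$, and positive numbers $\beta_j$ with $\beta_j\leq2^{-j-1}\min(1,\psi(1))/T_j$ and $\beta_{j+1}\leq\beta_j^4$. The state consists of a fixed sequence $(b_j)_{j\geq1}$ of independent fair bits, a question and a mode. At each stage, independently, question $j$ is asked with probability $\beta_j$, and no question is asked with the remaining probability. The question and the mode are observed. There are three modes.
\begin{itemize}
\item In mode \emph{study}, which is the initial one, the payoff is $0$ and the answer $b_j$ to the current question is shown. Action $0$ keeps this mode, and action $1$ leads to mode \emph{work}.
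\item In mode \emph{work} the payoff is $1$ and the answer is not shown. If question $j$ is asked and the action differs from $b_j$, the mode becomes \emph{out}. Otherwise it is unchanged.
\item Mode \emph{out} is absorbing, with payoff $0$.
\end{itemize}

The joint law of the bits and of the question is the same at all stages, so assumption \ref{ass1} holds. The history depends only on the bits which have been asked. Hence
$$\MI(k_t;h_t|y_t)\leq\sum_j\min(1,t\beta_j)\leq\#\{j,\ T_j\leq t\}+\frac{\psi(1)}2\leq\psi(t).$$

Let $n=\lceil\beta_j^{-3}\rceil$, and let the decision maker study for $\lceil\beta_j^{-2}\rceil$ stages. With probability tending to $1$ as $j\to\infty$, he learns $b_1,\dots,b_j$ and no other question is asked up to stage $n$. So $\limsup v_n=1$.

Now let $n=\lfloor1/\beta_j\rfloor$. With probability tending to $c=e^{-1/4}-e^{-1/2}$, question $j$ is first asked between stages $n/4$ and $n/2$. If the decision maker is still studying at that stage, he has lost at least $n/4$. Otherwise he is out at the next stage with probability at least $1/2$, and then he loses at least $n/2$. So $\liminf v_n\leq1-c/4$.
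\end{exa}

\subsection{Long-term values for MDPs on a weakly compact set}

Let $X$ and $\mathcal C$ be as in section \ref{secdist}. We consider an MDP $\Psi=(X,A,q,g)$ with observed states. The action set $A$ is compact metric. The transition $q:X\times A\to\Delta(X)$ and the payoff $g:X\times A\to[0,1]$ are continuous, $X$ having its weak topology. We write $v_\theta(x)$ for the value at the initial state $x$. We denote by $\mathcal R(x)\subset\Delta(X)$ the convex hull of the laws of $x_t$, over all stages and all strategies starting from $x$.

\begin{defi}
A probability $\pi$ on $X\times A$ is invariant if its marginal $\pi^X$ equals $\int q(x,a)\,d\pi(x,a)$. A function $w\in\mathcal C$ is excessive if $w(x)\geq q(x,a)(w)$ for all $x$ and $a$.
\end{defi}

\begin{thm}\label{thmB}
Let $\Psi$ be as above, and assume that $v_\theta\in\mathcal C$ for every evaluation $\theta$ with finite support. Then $\Psi$ has a general uniform value $v^*(x)$ at every initial state $x$, and
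\begin{align*}
v^*(x)&=\max\big\{\pi(g),\ \pi\text{ invariant},\ \pi^X\in\overline{\mathcal R(x)}\big\}\\
&=\min\big\{w(x),\ w\in\mathcal C\text{ excessive},\ \pi^X(w)\geq\pi(g)\text{ for all invariant }\pi\big\}.
\end{align*}
\end{thm}

The proof is in section \ref{secB}. Any other Lipschitz constant can be reduced to $1$ by rescaling the norm.

\begin{rem}
In the metric compact case, convexity is no restriction. Let $X$ be a compact metric space, and let $\mathcal L$ be the compact set of $1$-Lipschitz functions from $X$ to $[0,1]$. The map $x\mapsto(f(x))_{f\in\mathcal L}$ embeds $X$ in the space of continuous functions on $\mathcal L$, and each $f\in\mathcal L$ becomes a linear form of norm $1$. So theorem \ref{thmB} applies to all the compact non expansive MDPs of Renault and Venel which have a compact metric action set and continuous data.
\end{rem}

\begin{exa}\label{exconv}
In the weakly compact case, convexity cannot be dropped. Let $E=\R\times\ell^2$, with the maximum of the two norms. Let $(s_t)$ be a sequence in $[0,1]$ with $s_{t+1}-s_t\to0$ and with divergent Ces\`aro means. The set
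$$X=([0,1]\times\{0\})\cup\{(s_t,e_t),\ t\geq1\}$$
is weakly compact. There is one action. It fixes each point of $[0,1]\times\{0\}$, and it sends $(s_t,e_t)$ to $(s_{t+1},e_{t+1})$. The payoff is the first coordinate. The transition is a weakly continuous isometry and the payoff is linear, but $v_n(s_1,e_1)$ does not converge.
\end{exa}

\subsection{Proof of theorem \ref{thmA}}\label{secA}

We begin with a lemma which is valid in both models.

\begin{lem}\label{lemshift}
Consider finitely many strategies $\sigma_j$, stages $t_j\leq T$ and weights $\lambda_j\geq0$ with sum $1$. Assume that $\sum_j\lambda_j\E_{\sigma_j}(g_{t_j+s-1})\geq c$ for all $s\geq1$. Then the mixture $\sigma=\sum_j\lambda_j\sigma_j$ satisfies $\gamma_\theta(\sigma)\geq c-T\,I(\theta)$ for every evaluation $\theta$.
\end{lem}

\noindent{\bf Proof:} Payoffs are in $[0,1]$, and $\sum_s|\theta_{t_j+s-1}-\theta_s|\leq T\,I(\theta)$. Hence
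$$\gamma_\theta(\sigma_j)\geq\sum_{s\geq1}\theta_{t_j+s-1}\E_{\sigma_j}(g_{t_j+s-1})\geq\sum_{s\geq1}\theta_s\E_{\sigma_j}(g_{t_j+s-1})-T\,I(\theta).$$
It remains to average over $j$. \hfill$\Box$

\medskip

For a finite measure $m$ on $K$, define a finite measure on $(K\times A)^L$ by
$$Q^L_m(dk_1,a_1,\dots,dk_L,a_L)=m(dk_1)\prod_{s<L}q(dk_{s+1}|k_s,a_s).$$
Thus every sequence of actions has weight $1$. A strategy chooses each action with probability at most $1$. Separating the part $\law(k_t)\wedge m$ of the law of $k_t$ from the rest, we obtain
\begin{equation}\label{eqwindow}
\law(k_t)\leq_\eps m\quad\Longrightarrow\quad P^t_\sigma|_L\leq_\eps Q^L_m\ \text{ for all }L.
\end{equation}

Let $\bar v=\lim_{\alpha\to0}\sup\{v_\theta,\ I(\theta)\leq\alpha\}$.

\begin{pro}\label{prolimit}
Under assumption \ref{ass1}, there is an attainable $P$ with $P(g)=\bar v$.
\end{pro}

\noindent{\bf Proof:} Choose evaluations $\theta^n$ and pure strategies $\sigma^n$ with $I(\theta^n)\to0$ and $\gamma_{\theta^n}(\sigma^n)\to\bar v$. Put $P_n=\sum_t\theta^n_tP^t_{\sigma^n}$, so that $P_n(g)\to\bar v$.

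Fix $L$ and $\eps$, and take $m$ and $t_0$ from assumption \ref{ass1}. The weight of the stages before $t_0$ goes to $0$. So (\ref{eqwindow}) gives $P_n|_L\leq_{2\eps}Q^L_m$ for $n$ large. As $\eps$ is arbitrary, the sequence $(P_n|_L)_n$ is uniformly countably additive. It is therefore relatively weakly sequentially compact in the Banach space of measures (Dunford and Schwartz, 1958, theorem IV.9.1).

By a diagonal extraction, we may assume that $P_n|_L$ converges weakly for each $L$. The limits are consistent, so by Kolmogorov's theorem they are the marginals of a probability $P$. We have $P(g)=\bar v$. The distance between $P_n$ and its image by the shift is at most $\theta_1^n+I(\theta^n)$, so $P$ is invariant. Finally each $P_n|_L$ belongs to the norm closure of the convex set $\{P'|_L,\ P'\in\mathcal P\}$. By Mazur's theorem, so does $P|_L$. \hfill$\Box$

\medskip

An attainable law can be imitated during any finite number of stages. The main point is that it can be imitated forever.

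\begin{pro}\label{projoin}
Under assumptions \ref{ass1} and \ref{ass2}, let $P$ be attainable and let $\eps>0$. Then there are finitely many strategies $\sigma_j$, stages $t_j$ and weights $\lambda_j\geq0$ with sum $1$, such that
$$\Big\|\sum_j\lambda_jP^{t_j}_{\sigma_j}-P\Big\|\leq6\eps.$$
\end{pro}

\noindent{\bf Proof:} Take $d$ and $M$ from assumption \ref{ass2}, and let $C\geq1$ bound the masses of $M$. For a finite measure $m$ on $K$ and a strategy $\tau$, we write $P_{m,\tau}$ for the measure on plays induced by $\tau$ when $m$ replaces $p$. We will show that $P$ is almost dominated by one such measure, and then that $P$ eventually follows $\tau$.

\medskip

{\bf Step 1: reductions.} Replace the state $k_t$ by $(y_{t-d+1},\dots,y_{t-1},k_t)$ and the observation by $(y_{t-d+1},\dots,y_t)$, with a dummy symbol before stage $1$. The strategies are unchanged, and assumption \ref{ass1} still holds by (\ref{eqwindow}). Read from its stage $d$ on, $P$ defines an attainable law of the new model. This law projects onto $P$, by invariance. So we may assume that $d=1$. Restricting $M(\cdot|y)$ to $o^{-1}(y)$, we may also assume that it is carried by this set.

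Apply assumption \ref{ass1} with $\eps/C$, and let $\nu$ be the image by $o$ of the resulting measure. For some $t_0$, all pure strategies and all $t\geq t_0$, we have
\begin{equation}\label{eqtwo}
\law(h_t,k_t)\leq_\eps\law(h_t)\otimes M(\cdot|y_t)\quad\text{and}\quad\law(y_t)\leq_{\eps/C}\nu.
\end{equation}
Define $m=\int M(\cdot|y)\,\nu(dy)$.

For each $n$, approximate $P|_{n+t_0}$ by an element of $\mathcal P$ and delete the first $t_0$ stages. As $P$ is invariant, we obtain $P_n\in\mathcal P$ which only involves stages $t\geq t_0$ and satisfies $\|P_n|_n-P|_n\|\leq1/n$.

\medskip

{\bf Step 2: for each $n$, there is a strategy $\tau_n$ with $P_n\leq_{2\eps}P_{m,\tau_n}$.} Fix a pure strategy $\sigma$ and $t\geq t_0$. Write $h_t=(h^-,y_t)$, and let $\kappa(dh^-|y)$ be a conditional law of $h^-$ given $y_t$. By (\ref{eqtwo}),
$$\law(h^-,k_t)\leq_{2\eps}m(dk)\,\kappa(dh^-|o(k)).$$
Apply to both sides the Markov kernel which continues the play from $(h^-,k)$ with $q$ and $\sigma$. The left side becomes $P^t_\sigma$. The right side becomes $P_{m,\tau}$, for the following strategy $\tau$: after the first observation $y$, draw a fictitious past $h^-$ from $\kappa(\cdot|y)$, then follow the continuation of $\sigma$. The claim follows by taking convex combinations.

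\medskip

{\bf Step 3: there is a strategy $\tau$ with $P\leq_{2\eps}P_{m,\tau}$.} Let $r^n_L(y_1,a_1,\dots,y_L,a_L)$ be the product of the probabilities with which $\tau_n$ chooses $a_1,\dots,a_L$ along this history. Then $P_{m,\tau_n}|_L$ has density $r^n_L$ with respect to $Q^L_m$, and
\begin{equation}\label{eqplan}
r^n_0=1,\qquad r^n_L\geq0,\qquad\sum_{a_L\in A}r^n_L=r^n_{L-1}.
\end{equation}
Let $\lambda_L$ be the image of $Q^L_m$ on $(Y\times A)^L$. The space $L^1(\lambda_L)$ is separable. So along a subsequence, $r^n_L$ converges weak-* in $L^\infty(\lambda_L)$ to a Borel function $r_L$, for every $L$.

The measure $\lambda_L$ is the counting measure in its last coordinate, and its marginal on the first $L-1$ stages is $|A|\lambda_{L-1}$. Hence the relations (\ref{eqplan}) pass to the limit $\lambda_L$-almost everywhere. Let $\tau$ choose $a_L$ with probability $r_L/r_{L-1}$ wherever this defines a lottery, and uniformly elsewhere. By induction on $L$, the measure $P_{m,\tau}|_L$ has density $r_L$ with respect to $Q^L_m$.

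Let $B$ be a Borel subset of $(K\times A)^L$. The image on $(Y\times A)^L$ of the restriction of $Q^L_m$ to $B$ is at most $\lambda_L$. Consequently $P_{m,\tau_n}|_L(B)\to P_{m,\tau}|_L(B)$ along the subsequence. By step 2, $P|_L(B)\leq P_{m,\tau}|_L(B)+2\eps$. The corresponding cylinders form a generating algebra, which proves the claim.

\medskip

{\bf Step 4: merging.} By step 3, we can write $P=Z\,P_{m,\tau}+R$ with $0\leq Z\leq1$ and $\|R\|\leq2\eps$. Let $Z_L$ be the conditional expectation of $Z$ given the first $L$ stages, for the finite measure $P_{m,\tau}$. By martingale convergence, we can fix $L$ with $\int|Z-Z_L|\,dP_{m,\tau}\leq\eps$.

For a measure $\rho$ on $(K\times A)^L$, let $\rho\tau$ be the measure on plays obtained by continuing after stage $L$ with $q$ and $\tau$. The map $\rho\mapsto\rho\tau$ is linear and does not increase the norm. Since $P_{m,\tau}=(P_{m,\tau}|_L)\tau$, we have
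$$(P|_L)\tau=Z_L\,P_{m,\tau}+(R|_L)\tau,\quad\text{and so}\quad\big\|(P|_L)\tau-P\big\|\leq5\eps.$$

Choose $P'=\sum_j\lambda_jP^{t_j}_{\sigma'_j}$ in $\mathcal P$ with $\|P'|_L-P|_L\|\leq\eps$. Let $\sigma_j$ follow $\sigma'_j$ up to stage $t_j+L-1$, and then follow $\tau$ as if the play had started at stage $t_j$. Then $\sum_j\lambda_jP^{t_j}_{\sigma_j}=(P'|_L)\tau$, which is within $6\eps$ of $P$. \hfill$\Box$

\medskip

\noindent{\bf End of the proof of theorem \ref{thmA}:} Let $P$ be attainable, and let $\sigma$ be the mixture of the strategies given by proposition \ref{projoin}. Under $P$, every stage has expected payoff $P(g)$. By lemma \ref{lemshift}, there is $T$ such that
$$\gamma_\theta(\sigma)\geq P(g)-6\eps-T\,I(\theta)\quad\text{for all }\theta.$$
So $P(g)\leq\bar v$ for every attainable $P$. Taking for $P$ the law of proposition \ref{prolimit}, we obtain that $\bar v$ is the general uniform value, and we obtain the first formula.

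Let $G=\liminf_n\frac1n\sum_{t\leq n}g_t$. By Birkhoff's theorem, the expectation of $G$ under this $P$ is $\bar v$. As $G$ is invariant under the shift, $\E_\sigma(G)\geq\bar v-6\eps$. Since $\sigma$ is a mixture of pure strategies, one of them satisfies the same inequality. Conversely, Fatou's lemma shows that the expectation of $G$ under any strategy is at most $\lim v_n=\bar v$. \hfill$\Box$

\subsection{Proof of theorem \ref{thmB}}\label{secB}

Fix the initial state $x$, and let $\bar v=\lim_{\alpha\to0}\sup\{v_\theta(x),\ I(\theta)\leq\alpha\}$.

\medskip

{\bf Step 1: an invariant measure with payoff $\bar v$.} Choose evaluations $\theta^n$ with $I(\theta^n)\to0$, and strategies whose $\theta^n$-payoffs converge to $\bar v$. Let $\pi_n=\sum_t\theta^n_t\,\law(x_t,a_t)$. The measures $\pi_n^X$ and $\int q\,d\pi_n$ are within $2I(\theta^n)$ of each other in total variation. By continuity of $q$ and $g$, any limit point $\pi$ of $(\pi_n)$ is invariant and satisfies $\pi(g)=\bar v$. Moreover $\pi^X\in\overline{\mathcal R(x)}$.

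\medskip

{\bf Step 2: joining an invariant measure.} Let $\pi$ be any invariant measure with $\pi^X\in\overline{\mathcal R(x)}$, and let $\eps>0$. Starting from the law $\pi^X$, the stationary strategy $\pi(da|x)$ yields $\pi(g)$ at each stage. So $\pi^X(v_\theta)\geq\pi(g)$ for all $\theta$ with finite support. By proposition \ref{promazur}, there is a single $u\in\mathcal R(x)$ such that
\begin{equation}\label{eqall}
u(v_\theta)\geq\pi(g)-\eps\quad\text{for all $\theta$ with finite support.}
\end{equation}

Let $\mathcal F$ be the set of sequences $(\rho_s)_{s\geq1}$ in $\Delta(X\times A)$ with $\rho_1^X=u$ and $\rho_{s+1}^X=\int q\,d\rho_s$. It is convex, and compact for the product topology. By disintegration, its elements are exactly the sequences of laws of $(x_s,a_s)$ under the Markov strategies starting from $u$. For $\theta$ with finite support, backward induction gives a Borel Markov strategy which is optimal at all states. Hence $\max_{\rho\in\mathcal F}\sum_s\theta_s\rho_s(g)=u(v_\theta)$.

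The last sum is affine in $\theta$, and it is affine and continuous in $\rho$. By the minmax theorem (Sion, 1958) and (\ref{eqall}), some $\rho\in\mathcal F$ satisfies $\rho_s(g)\geq\pi(g)-\eps$ for all $s$. Let $\tau$ be the corresponding Markov strategy.

Write $u=\sum_j\lambda_ju_j$, where $u_j$ is the law of $x_{t_j}$ under some strategy starting from $x$. Let $\sigma_j$ follow this strategy before stage $t_j$, and start $\tau$ at stage $t_j$. By lemma \ref{lemshift}, the mixture of the $\sigma_j$ has a $\theta$-payoff of at least $\pi(g)-\eps-T\,I(\theta)$ for all $\theta$, where $T=\max_jt_j$. Together with step 1, this shows that $\bar v$ is the general uniform value $v^*(x)$, and it proves the first formula.

\medskip

{\bf Step 3: the second formula.} Let $w$ satisfy the constraints, and let $\pi$ be given by step 1. As $w$ is excessive, $u(w)\leq w(x)$ for all $u\in\mathcal R(x)$. By proposition \ref{promazur},
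$$w(x)\geq\pi^X(w)\geq\pi(g)=v^*(x).$$
It remains to check that $v^*=\lim v_n$ satisfies the constraints. The $\limsup$ of convex $1$-Lipschitz extensions of the $v_n$ is convex and $1$-Lipschitz, so $v^*\in\mathcal C$. We have $v_{n+1}(x')\geq\frac n{n+1}\,q(x',a)(v_n)$ for all $x'$ and $a$, and $\pi^X(v_n)\geq\pi(g)$ for all invariant $\pi$. Both inequalities pass to the limit by dominated convergence. \hfill$\Box$

\section{Applications to partial observation and to linear contractions}

\subsection{POMDPs with bounded information}

Recall that $\MI(k_t;h_t|y_t)$ is the relative entropy of $\law(h_t,k_t)$ with respect to $\law(h_t)\otimes\law(k_t|y_t)$.

\begin{pro}\label{proMI}
Suppose that assumption \ref{ass1} holds, and that $\MI(k_t;h_t|y_t)\leq c$ for all pure strategies and all $t$. Then assumption \ref{ass2} holds with $d=1$.
\end{pro}

\noindent{\bf Proof:} Fix $\eps>0$, and put $C=e^{(c+1)/\eps}$ and $\eta=\eps/C$. Take $m$ and $t_0$ from assumption \ref{ass1} applied with $\eta$, and let $N$ be a conditional law of $k$ given $o(k)$ under $m$.

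Fix a pure strategy and $t\geq t_0$. Let $S=\law(h_t)\otimes\law(k_t|y_t)$, and let $f$ be the density of $\law(h_t,k_t)$ with respect to $S$. Since $f\log f\geq-1$, we have $\int_{\{f>C\}}f\,dS\leq(c+1)/\log C=\eps$. Hence $\law(h_t,k_t)\leq_\eps CS$.

Apply lemma \ref{lemdom} to the image of $\law(k_t)\wedge m$ by $k\mapsto(o(k),k)$. We get
$$\law(y_t,k_t)\leq_{2\eta}\frac{\|m\|}\eta\,\law(y_t)\otimes N.$$
Drawing $h_t$ from its conditional law given $y_t$ turns this into $S\leq_{2\eta}\frac{\|m\|}\eta\,\law(h_t)\otimes N$. So the kernel $M=\frac{C\|m\|}\eta N$ satisfies assumption \ref{ass2} with error $3\eps$. \hfill$\Box$

\medskip

The transition satisfies the one-step \emph{Doeblin condition} (see Doob, 1953) if there are a finite measure $\varphi$ and $\delta>0$ such that $q(B|k,a)\leq1-\delta$ for all $k$ and $a$ whenever $\varphi(B)\leq\delta$. This condition holds on every finite state space. It allows for several recurrent classes, for periodicity and for singular components.

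\begin{pro}\label{proDoeblin}
Under the Doeblin condition, assumptions \ref{ass1} and \ref{ass2} hold for every observation map and every initial law.
\end{pro}

\noindent{\bf Proof:} Put $\nu=\varphi/\delta$ and $q_1(\cdot|k,a)=q(\cdot|k,a)\wedge\nu$. Let $B$ be the positive set of a Hahn decomposition of $q(\cdot|k,a)-\nu$. Then $\nu(B)\leq1$, so $\varphi(B)\leq\delta$, and $q_1(\cdot|k,a)$ has mass at least $q(K\setminus B|k,a)\geq\delta$. We regard each new state as drawn either from $q_1$ or from $q-q_1$, and we call stage $s$ \emph{fresh} if $k_s$ is drawn from $q_1$.

Choose $d$ with $(1-\delta)^d\leq\eps$. Fix a pure strategy and $t>d$. For $0\leq j<d$, let $\rho_j$ be the law of $(h_t,k_t)$ restricted to the event that $s=t-j$ is fresh. Then $\law(h_t,k_t)\leq_\eps\sum_j\rho_j$.

Put $\bar q=\sum_aq(\cdot|\cdot,a)$ and $\nu_j=\nu(dk_s)\,\bar q(dk_{s+1}|k_s)\cdots\bar q(dk_t|k_{t-1})$. This is a finite measure on $K^{j+1}$, which depends neither on $t$ nor on the strategy. On the event that $s$ is fresh, the law of $(h_{s-1},k_s,\dots,k_t)$ is at most the product of $\law(h_{s-1})$ and $\nu_j$. This gives assumption \ref{ass1}, where $m$ is the sum of the last marginals of the $\nu_j$.

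Let $N_j$ be a conditional law of $k_t$ given $(y_s,\dots,y_t)$ under $\nu_j$. As the strategy is pure, $h_t$ is a function of $(h_{s-1},y_s,\dots,y_t)$. So $\rho_j\leq\lambda\otimes N_j$ for a measure $\lambda$ of mass $\|\nu_j\|$ on the histories. We apply lemma \ref{lemdom} with $\Lambda=\law(h_t)$ and $\eta=\eps/d$, and we sum over $j$. The kernel $M=\frac d\eps\sum_j\|\nu_j\|N_j$ then satisfies assumption \ref{ass2} with error $2\eps$. \hfill$\Box$

\begin{cor}
The conclusions of theorem \ref{thmA} hold for a POMDP with finitely many actions in each of the following cases.
\begin{enumerate}
\item The transition satisfies the Doeblin condition.
\item Assumption \ref{ass1} holds, and the sets $o^{-1}(y)$ have at most $N$ points for some integer $N$. The case $N=1$ is that of a fully observed Borel MDP.
\item The state is a pair $(\omega_t,l_t)$, where $l_t$ takes finitely many values and $\omega_t$ is observed. The process $(\omega_t)$ is an uncontrolled Markov chain, whose initial law is absolutely continuous with respect to an invariant probability.
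\item There is no observation, all the kernels $q(\cdot|\cdot,a)$ preserve the same probability $\pi$, and $p$ is absolutely continuous with respect to $\pi$.
\item The transitions and payoffs at stage $t$ of a finite POMDP depend on the term $\xi_t$ of a hidden stationary process, independent of the initial state. The mutual information between $(\xi_s)_{s<t}$ and $(\xi_s)_{s\geq t}$ is bounded.
\end{enumerate}
\end{cor}

\noindent{\bf Proof:} Case 1 follows from proposition \ref{proDoeblin}. In the other cases we use proposition \ref{proMI}. In case 2 the information is at most $\log N$.

A law which is absolutely continuous with respect to $\pi$ is $\leq_\eps C\pi$ for some $C$, and this relation is preserved by the kernels which leave $\pi$ invariant. So assumption \ref{ass1} holds in cases 3 and 4. Case 3 then follows from case 2. In case 4 the history is deterministic under a pure strategy, so the information is $0$.

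In case 5, let $l_t$ be the state of the finite POMDP together with its last signal, and take $k_t=(l_t,(\xi_s)_{s\geq t})$. The law of the second component is constant, so assumption \ref{ass1} holds. The history $h_t$ is generated by $(\xi_s)_{s<t}$ and by independent lotteries. Hence, if $l_t$ takes $N$ values,
$$\MI(k_t;h_t|y_t)\leq\MI(k_t;h_t)\leq\log N+\MI\big((\xi_s)_{s<t};(\xi_s)_{s\geq t}\big).$$
\hfill$\Box$

\medskip

In case 3, $\omega_t$ may be the whole past of an arbitrary stationary process, so no mixing is required. In case 4, the actions may be arbitrary measure-preserving transformations.

\subsection{A mean ergodic theorem for controlled contractions}

Let $E$ be a real Banach space and let $A$ be a compact metric space. For each $a\in A$, let $T_a$ be a linear operator on $E$ with $\|T_a\|\leq1$, and let $\ell_a\in E^*$. We assume that $a\mapsto\ell_a$ is norm continuous, and that $a\mapsto T_a^*\ell$ is norm continuous for each $\ell\in E^*$. Both conditions are automatic when $A$ is finite. Starting from $x_1\in E$, the decision maker chooses a possibly random sequence $(a_t)$. The state moves by $x_{t+1}=T_{a_t}x_t$, and the payoff at stage $t$ is $\ell_{a_t}(x_t)$.

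\begin{thm}\label{thmC}
Assume that the set of states reachable from $x_1$ is relatively weakly compact, which is always the case if $E$ is reflexive. Then the problem has a general uniform value $v^*$ at $x_1$.

If $E$ is reflexive, then for each $\eps>0$ there is moreover a deterministic sequence of actions along which $\frac1n\sum_{t\leq n}\ell_{a_t}(x_t)$ converges to a limit at least $v^*-\eps$.
\end{thm}

With a single action and all choices of $\ell$, the first statement is the weak form of the mean ergodic theorem.

\medskip

\noindent{\bf Proof:} We normalize so that $\|x_1\|\leq1$ and $\|\ell_a\|\leq1/2$, and we add $1/2$ to the payoffs. For $\ell\in E^*$,
$$|\ell(T_{a'}x'-T_ax)|\leq\|T^*_{a'}\ell-T^*_a\ell\|\,\|x'\|+|(T_a^*\ell)(x'-x)|.$$
So $(x,a)\mapsto T_ax$ is jointly continuous on bounded sets for the weak topology. The same holds for $(x,a)\mapsto\ell_a(x)$. In particular, the states reachable at a given stage form a weakly continuous image of a power of $A$. The closed linear span of the reachable set is therefore separable. It is stable under the operators, and we replace $E$ by it.

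Let $X$ be the weak closure of the reachable set. It is weakly compact and stable under the operators. Each $v_\theta-1/2$ is a supremum of linear forms of norm at most $1/2$, so $v_\theta\in\mathcal C$. Theorem \ref{thmB} gives the first statement.

Now let $E$ be reflexive. Consider the sequences $(a_t)$ for which
$$\frac1n\sum_{t=1}^nT^*_{a_1}\cdots T^*_{a_{t-1}}\ell_{a_t}$$
converges in norm, and let $W\subset E^*$ be the set of the limits. We use the following theorem of Beck and Schwartz (1957). Let $S$ be a measure-preserving transformation of a probability space, let $(U_\omega)$ be a strongly measurable family of contractions of a reflexive space, and let $f$ be an integrable function with values in this space. Then the Ces\`aro means of $U_\omega U_{S\omega}\cdots U_{S^{t-1}\omega}f(S^t\omega)$ converge in norm almost surely.

Let $\pi$ be an invariant measure. There is a stationary process $(x'_t,a'_t)_{t\in\mathbb Z}$ with marginal $\pi$ such that $x'_{t+1}=T_{a'_t}x'_t$. By the theorem just quoted, the sequence $(a'_t)_{t\geq1}$ almost surely defines an element $\ell'$ of $W$. In particular $W$ is not empty, and $w=\frac12+\sup_{\ell\in W}\ell$ belongs to $\mathcal C$. The number $\frac12+\ell'(x'_1)$ is the limit of the average payoffs of the process. Its expectation is $\pi(g)$, so $\pi^X(w)\geq\pi(g)$.

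Putting an action $a$ in front of a sequence shows that $T_a^*W\subset W$, so $w$ is excessive. The second formula of theorem \ref{thmB} gives $w(x_1)\geq v^*$, which is the second statement. \hfill$\Box$

\medskip

The norm continuity of $a\mapsto\ell_a$ cannot be weakened to weak continuity. To see this, take $E=\ell^2$, $A=\{1,2,\dots\}\cup\{\infty\}$ and $x_1=e_1$, and let every $T_a$ be the forward shift. Put $\ell_a=c_ae_a$ and $\ell_\infty=0$, where $(c_a)$ is any sequence in $[0,1]$. Then $v_n=\frac1n\sum_{t\leq n}c_t$.

\begin{exa}\label{exshift}
On $\ell^2(\mathbb Z)$, let the actions be the two shifts and the identity, and let the payoff be the coordinate of index $0$. Every $e_j$ is reachable from $e_0$. We have $v^*(e_j)=1$, whereas $v_n(e_j)=0$ for $n\leq|j|$. So the values do not converge uniformly on the reachable set, and no precompact distance on this set makes them uniformly equicontinuous.
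\end{exa}

\begin{exa}
On a compact Riemannian manifold without boundary, consider the control system
$$\dot z=f_0(z)+\sum_{i=1}^ru_if_i(z).$$
The vector fields are smooth and divergence free, and the control takes values in a compact convex set $U$. The initial point is unobserved and has a square integrable density. Controls are measurable functions of time, and the running payoff $\phi(z)$ is continuous.

Let $A$ be the set of controls on $[0,1]$, which is compact and metrizable for the weak-* topology. Since the system is affine in the control, the flow $(\Phi^a_s)_{s\leq1}$ depends continuously on $a$, for uniform convergence. Densities evolve by unitary operators $T_a$ of $L^2$, with $T_a^*\ell=\ell\circ\Phi^a_1$, and the payoff of one unit of time is given by $\ell_a=\int_0^1\phi\circ\Phi^a_s\,ds$. The continuity assumptions hold, because continuous functions are dense in $L^2$. By theorem \ref{thmC},
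$$\lim_{T\to\infty}\ \sup_{u(\cdot)}\ \frac1T\int_0^T\E\big(\phi(z(s))\big)\,ds$$
exists, and for each $\eps>0$ one control is $\eps$-optimal for all large $T$. For a known initial point, Quincampoix and Renault (2011) obtained such a limit under a non expansiveness condition. Here the flows may separate trajectories exponentially fast.
\end{exa}

\section{References}

\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Aumann, R.J. (1964): Mixed and behavior strategies in infinite extensive games. In Advances in Game Theory, Annals of Mathematics Studies 52, 627--650.

Beck, A. and J.T. Schwartz (1957): A vector-valued random ergodic theorem. Proceedings of the American Mathematical Society, 8, 1049--1059.

Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical Statistics, 33, 719--726.

Blackwell, D. and L. Dubins (1962): Merging of opinions with increasing information. Annals of Mathematical Statistics, 33, 882--886.

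Chatterjee, K., R. Saona and B. Ziliotto (2022): Finite-memory strategies in POMDPs with long-run average objectives. Mathematics of Operations Research, 47, 100--119.

Doob, J.L. (1953): Stochastic Processes. Wiley.

Dunford, N. and J.T. Schwartz (1958): Linear Operators, Part I. Interscience.

Hern\'andez-Lerma, O. and J.B. Lasserre (1996): Discrete-Time Markov Control Processes. Springer.

Kurano, M. (1989): The existence of a minimum pair of state and policy for Markov decision processes under the hypothesis of Doeblin. SIAM Journal on Control and Optimization, 27, 296--307.

Le Cam, L. (1964): Sufficiency and approximate sufficiency. Annals of Mathematical Statistics, 35, 1419--1455.

Quincampoix, M. and J. Renault (2011): On the existence of a limit value in some nonexpansive optimal control problems. SIAM Journal on Control and Optimization, 49, 2118--2132.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330.

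Renault, J. (2014): General limit value in dynamic programming. Journal of Dynamics and Games, 1, 471--484.

Renault, J. and X. Venel (2012): A distance for probability spaces, and long-term values in Markov Decision Processes and Repeated Games. arXiv:1202.6259. Revised version in Mathematics of Operations Research, 42 (2017), 349--376.

Rosenberg, D., E. Solan and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics, 30, 1178--1193.

Sion, M. (1958): On general minimax theorems. Pacific Journal of Mathematics, 8, 171--176.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008.

von Neumann, J. (1932): Proof of the quasi-ergodic hypothesis. Proceedings of the National Academy of Sciences, 18, 70--82.

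Yosida, K. and S. Kakutani (1941): Operator-theoretical treatment of Markoff's process and mean ergodic theorem. Annals of Mathematics, 42, 188--228.

Yu, H. (2020): Average cost optimality inequality for Markov decision processes with Borel spaces and universally measurable policies. arXiv:2001.01357.

\end{document}
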